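# Searching for Reach-Avoid Contact Certificates: A Sharp Query Threshold at Half the Dictionary Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reach-avoid contact certificate has to decrease only on its own sublevel corridor $\{V<\lambda\}$, and it bounds the failure probability by $1/\lambda$. Because the corridor moves with $V$, the certificates in the span of a dictionary need not form a convex set. This paper determines how much of the bound a search must give up to avoid exponential cost. Fix a reset policy and $m$ features, and suppose that the coefficient vectors certifying $1/\lambda$ contain a ball of relative radius $2^{-L}$. The task is to certify $r/\lambda$ with the same features. For fixed $m$ and $r$, the worst-case number of calls to the verifier and the reset kernel has a threshold at $r=\lceil m/2\rceil$. Below it, every randomized search needs $2^{\Omega(L)}$ calls, even with a linear flow and linear features. Above it, $2^{O(\sqrt L)}$ calls suffice, and for $r>m+1$ the number is $O(L)$. Two further examples give lower bounds at logarithmic precision and for searches that can read the model.

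## I. Introduction

Xia and Cosner [1] certify reach-avoid specifications for diffusions that are reset at random on contact with a guard. Their certificate is a nonnegative function $V$ that starts at or below $1$, is at least $\lambda$ on the unsafe set, and satisfies flow and jump inequalities wherever $V<\lambda$. They look for $V$ in the span of a dictionary by alternating a linear program with a verifier.

The inequalities are linear in $V$, but the set on which they are required depends on $V$. A counterexample to one candidate may therefore lie outside the corridor of a true certificate, and adding its inequality to the program can exclude that certificate. The hopper example of [1] handles this by using the corridor of the preceding iterate. Whatever the verifier accepts is sound, but nothing guarantees that the loop finds a certificate when the dictionary contains one.

We ask what guarantee any such loop could have. The starting point is that the average of $j$ certificates at level $\lambda$ is a certificate at level $\lambda/j$: wherever the average is below $\lambda/j$, nonnegativity puts all $j$ functions below $\lambda$. A search can thus recover some convexity by accepting a larger failure bound. The question is how large a factor it must accept with $m$ features.

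We prove three results, all for a declared policy and for output in the span of the given dictionary. First, with any factor below $\lceil m/2\rceil$, the worst-case number of verifier and kernel calls is exponential in the number of bits of precision. This holds however the grids, objectives and candidates are chosen. Second, every factor above $\lceil m/2\rceil$ is attainable with subexponentially many calls, so the constant is exact. Third, every factor above $m+1$ is attained by an ellipsoid method with one extra test per counterexample.

### A. Related Work

*Sublevel certificates.* Conditions imposed on a prescribed region lead to convex programs [2]. Conditions imposed on the certificate's own sublevel set appear before [1] in reach-avoid supermartingales [3] and stochastic invariant indicators [4]. Those are found by neural training and by nonconvex constraint solving, respectively. Converse theorems such as [5] concern the existence of certificates as the dictionary grows. Here the dictionary is fixed and existence is promised.

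*Counterexample-guided search.* Ravanbakhsh and Sankaranarayanan [6] bound the number of counterexamples by a volume argument, in a setting where each one yields a linear constraint. Feldman, Immerman, Sagiv and Shoham [7] prove exponential query bounds and $\Sigma_2^p$-hardness for inferring Boolean invariants. These are the closest results we know, and neither trades search cost against a certified probability. Our final counting step, in which each answer eliminates few hypotheses, follows Angluin [8].

*Convex geometry.* The lower bound builds on the neighborliness of the moment curve and Gale's adjacent pairs of roots [9]. It also uses Fekete points and barycentric spanners [10]. The upper bounds use Radon partitions, shallow ellipsoid cuts [11], and Grünbaum's theorem [12]: a half-space that excludes the centroid of a convex body contains at most a fraction $1-1/\mathrm e$ of its volume.

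## II. Problem Formulation

As in [1], the state $x\in\mathcal X$ follows
$$
\mathrm dx=f(x)\,\mathrm dt+g(x)\,\mathrm dW\ \text{ on }\mathcal C=\{h>0\},\qquad x^+\sim Q(\cdot\mid x)\ \text{ on }\Gamma=\{h=0\}.
$$
The declared reset policy is absorbed into $Q$, and $\mathcal L$ is the generator of the flow. The initial, target and unsafe sets are $\mathcal X_0$, $\mathcal X_t$ and $\mathcal X_u$.

### A. Certificates and rows

Let $\varphi:\mathcal X\to\mathbb R^m$ be a $C^2$ dictionary with finite reset means, and put $V_\theta=\theta\cdot\varphi$. For a fixed rate $\zeta>0$, let $\mathrm{Cert}(\ell)$ be the set of $\theta$ such that

- **(C1)** $V_\theta\ge0$ on $\mathcal X$;
- **(C2)** $V_\theta\le1$ on $\mathcal X_0$;
- **(C3)** $V_\theta\ge\ell$ on $\mathcal X_u$;
- **(C4)** $\mathcal LV_\theta(x)\le-\zeta$ at each $x\in\mathcal C\setminus\mathcal X_t$ with $V_\theta(x)<\ell$;
- **(C5)** $\mathbb E[V_\theta(x^+)\mid x]\le V_\theta(x)$ at each $x\in\Gamma\setminus\mathcal X_t$ with $V_\theta(x)<\ell$.

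Under the non-Zeno and regularity assumptions of [1], any element of $\mathrm{Cert}(\ell)$ bounds the failure probability by $1/\ell$ [1, Thm. 1].

The *row* of a condition at a state is its linear inequality in $\theta$, without the clause $V_\theta(x)<\ell$. Rows of (C1)–(C3) hold on all of $\mathrm{Cert}(\ell)$. Rows of (C4)–(C5) need not.

### B. Problem statement

**Problem 1 (Search with loss $r$).** Given $\lambda>r\ge1$, find a point of $\mathrm{Cert}(\lambda/r)$.

### C. Assumptions

**Assumption 1 (Precision).** For known $R>0$ and $L\ge1$, the set $\mathrm{Cert}(\lambda)\cap\{|\theta|\le R\}$ contains a Euclidean ball of radius $2^{-L}R$.

**Assumption 2 (Access).** The search knows all the data except $Q$ and may compute without limit. It can make two kinds of *call*.

- A kernel call at $x\in\Gamma$ returns the law $Q(\cdot\mid x)$.
- A verifier call at any pair $(\theta,\ell)$ accepts if $\theta\in\mathrm{Cert}(\ell)$. Otherwise it returns a violated condition, a state where it fails, and the row there.

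Let $N(m,r,L)$ be the least number of calls with which a randomized search solves Problem 1 with probability at least $1/2$, for every instance satisfying Assumption 1 and every correct verifier.

*Remark 1 (Role of the model).* In the linear program of [1], each grid point on the guard costs one kernel call. If (C4)–(C5) were imposed on a prescribed set, every row would be valid. The ellipsoid method [11] would then achieve $r=1$ with $O(m^2L)$ calls.

## III. A Threshold for Certificate Search

**Theorem 1 (Sharp loss threshold).** *Fix $m\ge2$ and $r\ge1$. The following hold under Assumptions 1–2, with asymptotics as $L\to\infty$ and implied constants depending only on $m$ and $r$.*

*(a) If $r<\lceil m/2\rceil$, then $\log N(m,r,L)=\Theta(L)$. The lower bound holds for each $\lambda>r$, on systems of dimension $2m+1$ with a linear flow, linear features and a weakly continuous kernel.*

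*(b) If $r>\lceil m/2\rceil$, then $\log N(m,r,L)=O(\sqrt L)$.*

*(c) If $r>m+1$ and $u:=1-m/(r-1)$, then for every $L$*
$$N(m,r,L)\le 1+3m(m+1)L/u^2 .$$

*The searches in (b) and (c) are deterministic. The one in (c) uses $O(m^2)$ real arithmetic operations per call.*

*Remark 2 (Scope).* Part (a) is a worst-case statement about a given dictionary. It does not exclude an easier search over other features, and it does not affect the soundness theorem of [1]. We leave open the case $r=\lceil m/2\rceil$, and whether polynomially many calls suffice for $\lceil m/2\rceil<r\le m+1$.

The proof uses five lemmas. We plant a ball of certificates near a hidden point of a Cantor set (Lemma 1). With the help of peak polynomials (Lemma 2), we show that the system without a planted point has no certificate at level $\lambda/r$ (Lemma 3). Lemmas 4 and 5 supply the two searches. Throughout,
$$k:=\lceil m/2\rceil-1,\qquad\text{so that}\qquad 2k\le m-1,\quad k+1=\lfloor (m+1)/2\rfloor .$$

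### A. The hard systems

Let $r<k+1$, so that $k\ge1$. Choose $\bar r\in(r,k+1)$, $\varepsilon\in(0,\frac13)$ and $\kappa\in(0,\frac14)$ with
$$
(1+\varepsilon)r\le(1-3\varepsilon)\bar r,\qquad \bar r\Big(\frac1{k+1}+5m\kappa\Big)<(1-\kappa)^2. \tag{1}
$$
For an integer $n$ with $2^n>k$, put
$$
\delta=\frac{\kappa}{4k},\qquad H=(2\delta^{-n})^{2k},\qquad \gamma=\frac\kappa H,\qquad
S=\Big\{(1-\delta)\sum_{i=0}^{n-1}\sigma_i\delta^i:\ \sigma\in\{0,1\}^n\Big\}\subset[0,1].
$$

Identify $a\in\mathbb R^m$ with the polynomial $a(s)=u_s\cdot a$, where $u_s=(1,s,\dots,s^{m-1})$. Write $\|a\|$ for the $\ell^1$ norm of the coefficients and $\mathbf 1$ for the constant polynomial $1$. Define
$$
\operatorname{sl}(a)=\min_{s\in S}a(s)-\gamma\|a\|,\qquad \mathcal A=\{a:\operatorname{sl}(a)\ge0\}.
$$
The set $\mathcal A$ is a convex cone.

The state is $x=(h,a,b)\in[0,\infty)\times\mathcal A\times\mathbb R^m$, and the dictionary is $\varphi(x)=a$. The flow and specification are
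$$
\mathrm dh=-\mathrm dt+\mathrm dW,\qquad \mathrm da=-a\,\mathrm dt,\qquad \mathrm db=0,
$$
$$
\mathcal X_0=\{(1,\mathbf 1,0)\},\qquad \mathcal X_t=\{\min\nolimits_Sa\le\varepsilon\},\qquad \mathcal X_u=\{\min\nolimits_Sa\ge2\lambda\}.
$$
A contact sets $h^+=1$, draws $b^+$ from a standard Gaussian, and applies the kick $a^+=a+w(a,b)\,b$.

Only the gain $w$ varies between our systems. For $s\in S$ let
$$
\Delta_s(a,b)=\max\{0,\ a(s)-(1+\varepsilon)\lambda,\ -b(s)-\gamma\|b\|\},
$$
and let $\Delta_{(k+1)}$ be the $(k+1)$-th smallest of these numbers, counted with multiplicity. The systems $\Sigma_*$ and $\Sigma_z$, for $z\in S$, have the continuous gains
$$
w_*=\min\{1,\ \Delta_{(k+1)},\ \max(0,\operatorname{sl}(a+b))\},\qquad w_z=\min\{w_*,\Delta_z\}. \tag{2}
$$

By convexity, $a^+\in\mathcal A$. The assumptions of [1] hold: every reset lands at $h=1$, the drift and diffusion of $h$ are constant, and reset means are finite.

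**Lemma 1 (Planted ball).** *Let $z\in S$, and suppose that $w>0$ implies $\Delta_z>0$, as in $\Sigma_z$. At rate $\zeta=\varepsilon/2$, the set $\mathrm{Cert}(\lambda)$ contains every*
$$\theta=\frac{u_z+(\varepsilon\gamma/4)\,e}{1+\varepsilon/4},\qquad\|e\|_\infty\le1 .$$

*Proof.* On $\mathcal A$ we have $\gamma|e\cdot a|\le\gamma\|a\|\le a(z)$, and therefore
$$a(z)/(1+\varepsilon)\le V_\theta\le a(z).$$
This gives (C1)–(C3). It also gives (C4), because $\mathcal LV_\theta=-V_\theta$ and $a(z)>\varepsilon$ off the target.

The row of (C5) is $w\,\theta\cdot b\le0$. If $w>0$, then $\Delta_z>0$, which leaves two cases. If $a(z)>(1+\varepsilon)\lambda$, the state is outside the corridor. If $b(z)<-\gamma\|b\|$, then $\theta\cdot b\le0$. ∎

**Lemma 2 (Peak polynomial).** *Let $B\subseteq S$ have more than $k$ points, with weights $\mu_s\ge0$ of total $M$. There are a nonempty $B'\subseteq B$ of weight at most $M/(k+1)$ and a polynomial $p$ of degree $2k$ with $\|p\|\le H$ such that*

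1. *$p(s)\in[0,\kappa]\cup[1-\kappa,\infty)$ for every $s\in S$;*
2. *$1-\kappa\le p\le1$ on $B'$, and $p\le\kappa$ on $B\setminus B'$.*

*Proof.* A *node* of depth $d$ is the set of points of $S$ with prescribed first $d$ digits. Nodes are intervals in the order of $S$, and each node of depth below $n$ has two children. Put $\rho(s,s')=\delta^d$ if $s\ne s'$ share exactly $d$ initial digits, and $\rho(s,s)=0$. Then $\rho$ is constant on the product of two disjoint nodes, and
$$(1-2\delta)\rho(s,s')\le|s-s'|\le\rho(s,s'). \tag{3}$$

*Step 1 (partition).* Choose $s_0,\dots,s_k\in B$ maximizing $\prod_{i<j}\rho(s_i,s_j)$. Let $U_j$ be the largest node that contains $s_j$ and no other chosen point. These nodes are disjoint.

They also cover $B$. Suppose that $s\in B$ lies in none of them, and take the smallest node containing $s$ and a chosen point. It contains at least two chosen points, all in the child that does not contain $s$. Replace one of them by $s$. Its distances to the chosen points outside the node are unchanged, and those inside increase strictly. This contradicts maximality.

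Relabel so that $B':=B\cap U_0$ has the least weight among the $k+1$ parts.

*Step 2 (polynomial).* For $j\ge1$, let $U_j'$ be the smallest node containing $B\cap U_j$. If it is a singleton, put $\alpha_j=\beta_j=s_j$. Otherwise let $\alpha_j$ be the largest point of its left child and $\beta_j$ the smallest point of its right child. Define
$$
p(s)=\prod_{j=1}^k\frac{(s-\alpha_j)(s-\beta_j)}{\rho(s_0,s_j)^2},\qquad
\hat p(s)=\prod_{j=1}^k\frac{\rho(s,\alpha_j)\rho(s,\beta_j)}{\rho(s_0,s_j)^2}.
$$
Since the $\ell^1$ norm is submultiplicative, $\|p\|\le H$.

No point of $S$ lies strictly between $\alpha_j$ and $\beta_j$, so $p\ge0$ on $S$. By (3) and $(1-2\delta)^{2k}\ge1-\kappa$, we have $(1-\kappa)\hat p\le p\le\hat p$ on $S$. Each value of $\hat p$ is zero or an integer power of $\delta$, and $\delta\le\kappa$. This proves claim 1.

*Step 3 (values on $B$).* On $U_0$ we have $\hat p=1$. Let $s\in B\cap U_j$ with $j\ge1$. If $U_j'$ is a singleton, then $\hat p(s)=0$.

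Otherwise let $d$ be the depth of $U'_j$. Both of its children meet $B$, so some $s'\in B\cap U_j$ has $\rho(s',s_j)=\delta^d$. The point $s$ shares a child with $\alpha_j$ or with $\beta_j$, so
$$\rho(s,\alpha_j)\rho(s,\beta_j)\le\delta^{2d+1}=\delta\,\rho(s',s_j)^2 .$$
For $l\ne0,j$ we have $\rho(s,\alpha_l)=\rho(s,\beta_l)=\rho(s',s_l)$. Hence
$$\hat p(s)\le\delta\prod_{l=1}^k\frac{\rho(s',s_l)^2}{\rho(s_0,s_l)^2}\le\delta,$$
because replacing $s_0$ by $s'$ cannot increase the maximized product. This proves claim 2. ∎

**Lemma 3 (No unplanted certificate).** *For $\Sigma_*$, the set $\mathrm{Cert}(\lambda/r)$ is empty at every rate.*

*Proof.* Put $\ell=\lambda/r>1$ and suppose that $\theta\in\mathrm{Cert}(\ell)$. Conditions (C1)–(C3) give $0\le\theta\cdot\mathbf 1\le1$ and $\theta\ne0$. We use (C5) in the following form.

> $(\star)$ Let $\operatorname{sl}(a)>0$, $\min_Sa>\varepsilon$ and $\theta\cdot a<\ell$. If $\Delta_s(a,b)=0$ for at most $k$ points $s$, then $\theta\cdot b\le0$.

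Indeed, multiplying $b$ by a small positive number preserves the set of these points and makes $\operatorname{sl}(a+b)>0$. Then $w_*>0$, and (C5) applies at $(0,a,b)$.

For $S'\subseteq S$ define the polyhedral cone
$$K(S')=\Big\{\sum_{s\in S'}\mu_s(u_s+\gamma e):\ \mu_s\ge0,\ \|e\|_\infty\le1\Big\}.$$
Any such representation of $\theta$, with $M=\sum\mu_s$, satisfies
$$
\Big|\theta\cdot p-\sum\mu_sp(s)\Big|\le\gamma M\|p\|\ \text{ for all }p,\qquad 0<M\le\frac{\theta\cdot\mathbf 1}{1-\gamma}. \tag{4}
$$

Let $P=\{p\in\mathbb R^m:p\ge0\text{ on }S\}$ and $F(p)=\theta\cdot p+3\gamma\|p\|$. For $p\in P$, the polynomial $p+2\gamma\|p\|\mathbf 1$ lies in $\mathcal A$. Condition (C1) therefore gives $F(p)\ge\gamma\|p\|$.

*Step 1 (localization).* We claim that every nonzero $p\in P$ satisfies
$$\theta\in K\big(\{s:p(s)\le\bar rF(p)\}\big). \tag{5}$$
Set
$$a=(\ell-3\varepsilon)\,\frac{p+3\gamma\|p\|\mathbf 1}{F(p)}+2\varepsilon\mathbf 1,\qquad S'=\{s:a(s)\le(1+\varepsilon)\lambda\}.$$
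Then $\theta\cdot a\le\ell-\varepsilon$ and $\min_Sa\ge2\varepsilon$. The first summand of $a$ lies in $\mathcal A$, so $\operatorname{sl}(a)\ge2\varepsilon(1-\gamma)>0$.

Suppose that $\theta\notin K(S')$. Farkas' lemma gives $b$ with $\theta\cdot b>0$ and $b(s)\le-\gamma\|b\|$ on $S'$. Subtracting a small positive multiple of $\mathbf 1$ makes the latter inequalities strict and preserves the former. Now every $\Delta_s(a,b)$ is positive, contrary to $(\star)$.

Thus $\theta\in K(S')$. On $S'$, the first inequality of (1) and $\ell>1$ give
$$\frac{p(s)}{F(p)}\le\frac{(1+\varepsilon)\lambda}{\ell-3\varepsilon}\le\bar r,$$
which proves (5).

*Step 2 (one support for all polynomials).* The set $P_1=\{p\in P:F(p)\le1\}$ is compact. It spans $\mathbb R^m$, since it contains positive multiples of the monomials. Choose $p_1,\dots,p_m\in P_1$ with the largest absolute determinant.

By Cramer's rule, each $p\in P_1$ is a combination of the $p_i$ with coefficients in $[-1,1]$. Hence $p\le p^*:=\sum_i p_i$ on $S$. Since $F(p^*)\le m$, applying (5) to $p^*$ gives a set $B\subseteq S$ with
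$$\theta\in K(B),\qquad p(s)\le\bar r\,m\,F(p)\quad\text{for all }p\in P,\ s\in B. \tag{6}$$

*Step 3 (the support is small).* Suppose that $|B|>k$. Apply Lemma 2 to the weights of a representation of $\theta$ in $K(B)$. The resulting $p$ belongs to $P$ because $2k\le m-1$. From (4), $\gamma\|p\|\le\kappa$ and $\gamma\le\kappa$, we get
$$F(p)\le M\Big(\frac1{k+1}+2\kappa\Big)+3\kappa\le\frac{1/(k+1)+5\kappa}{1-\kappa}.$$
By (1), $\bar rF(p)<1-\kappa$.

On $S$, the polynomial $p$ takes no value in $(\kappa,1-\kappa)$. So (5) gives $\theta\in K(\{p\le\kappa\})$. Applying (4) to this second representation improves the estimate to $F(p)\le5\kappa/(1-\kappa)$. At a point of $B'$, (6) now yields $(1-\kappa)^2\le5\bar rm\kappa$, contrary to (1). Hence $|B|\le k$.

*Step 4 (contradiction).* Let
$$\eta=\tfrac12\delta^{2kn},\qquad b(s)=\eta-\prod_{s'\in B}(s-s')^2 .$$
Then $\|b\|\le2\cdot4^k$, so $\gamma\|b\|\le4\kappa\eta<\eta$. Distinct points of $S$ are at least $\delta^n$ apart, so $b\le-\eta<-\gamma\|b\|$ on $S\setminus B$. Thus $\Delta_s(\mathbf 1,b)$ vanishes at no more than $k$ points.

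On the other hand, $b=\eta$ on $B$, so (4) gives $\theta\cdot b\ge M(\eta-\gamma\|b\|)>0$. This contradicts $(\star)$ with $a=\mathbf 1$. ∎

### B. Two searches

Both searches apply a row of (C4)–(C5) only to candidates whose corridors provably contain the counterexample. The constants of Section III-A are not used here.

**Lemma 4 (Thinning).** *Let $r\ge(1+\epsilon)(k+1)$ with $0<\epsilon\le1$, and let $\omega,\nu\in(0,1)$. Put $d=\epsilon\omega^{2m}/m$ and $J=\lceil2\sqrt m/d\rceil^m$. For any ellipsoid $E$ centered at the origin, at most $J(1+3\ln(1/\nu))$ verifier calls produce one of the following:*

- *a point of $\mathrm{Cert}(\lambda/r)$;*
- *at most $m$ ellipsoids centered at the origin, each of volume $2^{m/2+1}\omega\operatorname{vol}E$, that cover $\mathrm{Cert}(\lambda)\cap E$ except for a set of volume at most $J\nu\operatorname{vol}E$.*

*Proof.* Change the basis of the dictionary so that $E$ is the unit ball. A cubic grid divides it into at most $J$ convex cells of diameter at most $d$. We will cut these cells by half-spaces without removing any point of $\mathrm{Cert}(\lambda)$. A cell is *live* while its volume is at least $\nu\operatorname{vol}E$. Repeat the following three steps.

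*Step 1 (selection).* Greedily choose centroids $c_0,c_1,\dots$ of live cells. Each must be farther than $\omega$ from the linear span of every set of at most $m-1$ earlier choices.

If this stalls before $m+1$ points are chosen, all live centroids lie within $\omega$ of a union of at most $m$ hyperplanes through the origin. The live cells then lie in the corresponding slabs of half-width $2\omega$. The part of the unit ball with $|y_1|\le2\omega$ is contained in
$$\frac{y_1^2}{8\omega^2}+\frac{y_2^2+\dots+y_m^2}{2}\le1,$$
which has the stated volume. The remaining cells have total volume at most $J\nu\operatorname{vol}E$, so we stop with the second outcome.

*Step 2 (Radon query).* Otherwise, any $m$ of $c_0,\dots,c_m$ have absolute determinant in $[\omega^m,1]$, by Gram–Schmidt. Their cofactors give a relation
$$\sum_{i=0}^m\alpha_ic_i=0,\qquad \omega^m\le|\alpha_i|\le1 . \tag{7}$$
After a change of sign, at most $k+1$ of the $\alpha_i$ are positive. Let $I$ be a nonempty set of at most $k+1$ indices that includes all of these. Submit $\theta=|I|^{-1}\sum_{i\in I}c_i$ at level $\lambda/r$, and stop if it is accepted.

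*Step 3 (a valid cut).* The returned row fails at $\theta$, so it fails at some $c_i$ with $i\in I$. If it comes from (C1)–(C3), it holds on $\mathrm{Cert}(\lambda)$, and we cut cell $i$ with it.

Otherwise let $x$ be the returned state and $a=\varphi(x)$, so that $a\cdot\theta<\lambda/r$. If $a\cdot c_j<0$ for some $j$, cut cell $j$ with the row of (C1) at $x$.

In the remaining case all $a\cdot c_j$ are nonnegative. Put $Y=\sum_{l\in I}a\cdot c_l<(k+1)\lambda/r$. Relation (7) gives $a\cdot c_j\le\omega^{-m}Y$ for every $j$. The basis dual to $c_1,\dots,c_m$ consists of vectors of length at most $\omega^{-m}$, so $|a|\le m\omega^{-2m}Y$. Every $\theta'$ in cell $i$ therefore satisfies
$$V_{\theta'}(x)\le a\cdot c_i+d|a|\le(1+\epsilon)Y<\lambda .$$
The returned row thus holds at all points of $\mathrm{Cert}(\lambda)$ in cell $i$, and we cut that cell with it.

In every case the cut excludes the centroid of a live cell. By Grünbaum's theorem, each cell is cut at most $1+3\ln(1/\nu)$ times. ∎

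**Lemma 5 (Shallow cut).** *Let $r>m+1$, and let $E$ be an ellipsoid containing the ball of Assumption 1. One verifier call gives either a point of $\mathrm{Cert}(\lambda/r)$ or an ellipsoid that contains the ball and has volume at most $\exp(-u^2/(4(m+1)))\operatorname{vol}E$.*

*Proof.* Let $c$ be the center of $E$. Put $\beta=1/(r-1)$ and $|v|_E=\max_{\theta\in E}v\cdot(\theta-c)$. Submit $c$ at level $\lambda/r$.

*Step 1 (cut).* If $c$ is rejected, we find $v\ne0$ such that the ball lies in
$$\{\theta:\ v\cdot(\theta-c)\ge-\beta|v|_E\}. \tag{8}$$
Any row that holds on the ball and fails at $c$ provides such a $v$. This covers (C1)–(C3).

For a violation of (C4) or (C5) at $x$, put $a=\varphi(x)$. If $a\cdot c\ge\beta|a|_E$, then every $\theta\in E$ has $V_\theta(x)\le r\,a\cdot c<\lambda$. The returned row then holds on the ball. If $a\cdot c<\beta|a|_E$, the row of (C1) at $x$ gives (8) with $v=a$.

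*Step 2 (update).* Choose coordinates in which $E$ is the unit ball and (8) reads $y_1\ge-\beta$. Since $\beta<1/m$, the shallow-cut ellipsoid [11] contains their intersection. Its center is $(u/(m+1),0,\dots,0)$. Its first semi-axis is $m(1+\beta)/(m+1)$, and the others are $m\sqrt{(1-\beta^2)/(m^2-1)}$. Its relative volume is
$$
\Big(1-\frac u{m+1}\Big)^{(m+1)/2}\Big(1+\frac u{m-1}\Big)^{(m-1)/2}\le\exp\Big(-\frac{u^2}{4(m+1)}\Big),
$$
by $\ln(1-y)\le-y-y^2/2$ and $\ln(1+y)\le y$. ∎

### C. Proof of the Main Theorem

*Step 1 (precision of the hard systems).* By Lemma 1, each $\Sigma_z$ satisfies Assumption 1 with $R=\sqrt m$ whenever
$$L\ge\log_2\frac{5\sqrt m}{\varepsilon\gamma}=2kn\log_2(1/\delta)+O(1).$$
We may therefore take $n=\Omega(L)$, with constants independent of $\lambda$.

*Step 2 (each call reveals little).* Say that a guard state *exposes* $z$ if $w_z\ne w_*$ there. By (2), this requires $\Delta_z<\Delta_{(k+1)}$, so a state exposes at most $k$ points.

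Since $0\le w_z\le w_*$, every certificate for $\Sigma_*$, at any level, is also one for $\Sigma_z$. A violation in $\Sigma_*$ persists in $\Sigma_z$, with the same row, unless its state exposes $z$. Fix a verifier for $\Sigma_*$. Then $\Sigma_z$ has a correct verifier that gives the same answer whenever that answer does not expose $z$.

*Step 3 (part (a)).* Fix the random choices of a search that makes at most $q$ calls, and run it on $\Sigma_*$. Its calls expose at most $kq$ points. For every other $z$, its run on $\Sigma_z$ is identical.

By Lemma 3, any output of this run violates a condition in $\Sigma_*$. That violation persists for all but $k$ further points. For uniformly random $z$, the success probability is therefore at most $k(q+1)2^{-n}$. Averaging over the random choices gives
$$N(m,r,L)\ge2^{n-1}/k-1=2^{\Omega(L)}.$$

Conversely, testing a $2^{-L}R$-net of $\{|\theta|\le R\}$ finds a certificate with at most $(3\cdot2^L)^m$ calls.

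*Step 4 (part (b)).* Start from $E_0=\{|\theta|\le R\}$ and apply Lemma 4 to every ellipsoid of each generation, with
$$\epsilon=\min\Big\{1,\frac r{k+1}-1\Big\},\qquad\omega=\frac{2^{-\sqrt L}}{m\,2^{m/2+1}},\qquad \nu=\frac{2^{-mL}}{8J}.$$
Suppose that nothing is accepted in $G=\lceil m\sqrt L\rceil+2$ generations.

Each generation divides the total volume by at least $2^{\sqrt L}\ge2$. The final ellipsoids thus have total volume at most $2^{-mL-2}\operatorname{vol}E_0$. All exceptional sets together have volume at most $2J\nu\operatorname{vol}E_0=2^{-mL-2}\operatorname{vol}E_0$. These sets cannot cover the promised ball, whose volume is $2^{-mL}\operatorname{vol}E_0$.

Hence a candidate is accepted within $m^GJ(1+3\ln(1/\nu))=2^{O(\sqrt L)}$ calls.

*Step 5 (part (c)).* Iterate Lemma 5 from $E_0$. The volume cannot fall below $2^{-mL}\operatorname{vol}E_0$, so there are at most $(4\ln2)\,m(m+1)L/u^2$ rejections. Each ellipsoid update is a rescaled rank-one matrix update and costs $O(m^2)$ operations. ∎

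## IV. Examples

The hard systems above use many bits of precision and hide the kernel. The next two examples remove these features, one at a time.

### A. Example 1: Logarithmic Precision

*System.* Let $j=\lfloor m/(8r)\rfloor\ge1$. Repeat the construction of Section III-A with these changes:

- $S$ is the family of $j$-element subsets of $\{1,\dots,m\}$, and $u_s$ is the indicator vector of $s$ divided by $j$.
- $\mathbf 1$ is the all-ones vector, $\|\cdot\|$ is the $\ell^\infty$ norm, and $e$ ranges over the $\ell^1$ unit ball.
- $\varepsilon=1/10$, $\bar r=2r$ and $\gamma=1/(10m^2)$.
- The number $k$ in (2) and $(\star)$ becomes $\lfloor2^{-j}|S|\rfloor$.

Lemma 1, $(\star)$, (4) and (5) remain valid. Their proofs use only $u_s\cdot\mathbf 1=\|\mathbf 1\|=1$, duality of the two norms, $\gamma\le1/2$, and the first inequality of (1). Assumption 1 holds for each $\Sigma_z$ with $R=1$ and $L=9+3\log_2m$.

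*Certificates.* Again $\Sigma_*$ has none at level $\lambda/r$. Suppose that $\theta$ is one. By (4) and (5), $y=\theta\cdot\mathbf 1$ lies in $(0,1]$.

Apply (5) to the $i$-th unit vector, whose values on $S$ are $0$ and $1/j$. If $2r(\theta_i+3\gamma)<1/j$, then $\theta\in K(\{s:i\notin s\})$, and (4) gives $|\theta_i|\le2\gamma y$. Otherwise $\theta_i\ge4/m-3\gamma\ge3/m$. The set $T$ of indices of the second kind satisfies $3|T|/m\le1+2\gamma m$, so $|T|\le m/2$.

Let $b$ equal $1$ on $T$ and $1-2j$ elsewhere. Then $\theta\cdot b\ge y(1-4jm\gamma)>0$. Also $b(s)\le-1<-\gamma\|b\|$ unless $s\subseteq T$, and at most a fraction $2^{-j}$ of the sets $s$ lie in $T$. This contradicts $(\star)$ with $a=\mathbf 1$.

*Results.* Steps 2–3 of the main proof now give
$$N(m,r,\,9+3\log_2m)\ \ge\ 2^{\lfloor m/(8r)\rfloor-1}-1 .$$
Even at logarithmic precision, a search with polynomially many calls in $m$ must accept a worst-case loss of $\Omega(m/\log m)$. At the same precision, Theorem 1(c) achieves loss $2m+1$ with $O(m^2\log m)$ calls.

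### B. Example 2: A Kernel Given as a Program

*System.* Fix $m\ge3$, $r<\lceil m/2\rceil$ and a rational $\lambda>r$. Take $\varepsilon$ and $\kappa$ rational in Section III-A. Let $\Psi(\sigma,y)$ be a Boolean formula with $\sigma\in\{0,1\}^n$, and write $\sigma(s)$ for the digits of $s\in S$.

Add one state coordinate that is constant along the flow and redrawn from a Gaussian at contacts. Read its first binary digits after the point as $k$ assignments $y_1,\dots,y_k$. When $w_*>0$, list the points with $\Delta_s=0$ as $s_1<\dots<s_l$, where $l\le k$. Set $w=1$ if $w_*>0$ and $\Psi(\sigma(s_i),y_i)$ is false for all $i\le l$. Otherwise set $w=0$.

At rational states, this gain and membership in the specification sets can be evaluated in polynomial time. A nonzero polynomial of degree below $m$ has constant sign on a node unless the node's convex hull contains a root. This happens for fewer than $m$ nodes at each depth, and Sturm's theorem detects them. Descending the tree therefore counts the points of $S$ that satisfy the required inequalities, and lists them when there are at most $k$.

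*Certificates.* Suppose that some $\sigma(z)$ satisfies $\Psi$ for all $y$. Then $w>0$ implies $\Delta_z>0$, and Lemma 1 gives Assumption 1 with $L=O(n)$.

Suppose instead that every $\sigma$ has a falsifying $y$. Then each pair $(a,b)$ with $w_*>0$ has $w=1$ for some value of the new coordinate. So $(\star)$ holds, and the proof of Lemma 3 shows that $\mathrm{Cert}(\lambda/r)$ is empty.

*Results.* Distinguishing the two cases decides $\exists\sigma\,\forall y\,\Psi$, so it is $\Sigma_2^p$-hard for every fixed $m\ge3$ and $r<\lceil m/2\rceil$. Consider a deterministic search that reads this program, has an NP oracle, and never returns an invalid certificate. Unless the polynomial hierarchy collapses, it cannot achieve loss $r$ in time polynomial in the program size and $L$.
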